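# Recovery from Power Outage with Travel Times: Routing Repairmen Who Must Meet

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha, Moss, Naor and Schieber modeled recovery from a power outage as a scheduling problem in which each failure needs a given number of repairmen. They left open how to account for travel. With travel, the repairmen assigned to a failure may come from different places and have to meet there.

We study this problem for $B$ identical repairmen who start at one depot in an arbitrary metric. Crews that stay together give an $O(\log B)$ approximation, and no better. By letting crews split and merge, we obtain a constant factor approximation for the total time spent on travel and repair, and an $O((\log\log B)^5)$ approximation for the makespan. The second bound extends to the weighted latency of the customers in tree networks. The algorithms are deterministic and run in time polynomial in the input size and $B$.

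## 1 Introduction

After a storm, a utility has many failures and few workers. One worker can replace a fuse, but raising a pole takes several at once. If every crew is large, most of its members drive to jobs that do not need them. If crews are small, their routes must be coordinated so that they reach the large jobs together.

Guha, Moss, Naor and Schieber [GMNS99] gave approximation algorithms for outage recovery in a model where a repairman can be anywhere on the next day. They closed by listing travel time among the challenges for a more accurate model. Later work improved their guarantees for the budgeted problem without travel [BHL13, KSS13]. Tan et al. [TQD+19] gave constant factor algorithms for tree networks, again without travel and with one crew per failure. In this paper we treat travel and crew sizes together.

### 1.1 The model and problems

There are $B$ identical repairmen at a depot, and a set of failed sites. Site $v$ needs $q_v$ repairmen simultaneously for a given repair time. Travel times form a metric, which need not be related to the power network. We consider three objectives: the total time spent on travel and repair, the time to finish all repairs, and the weighted latency of the customers.

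The routing problem is familiar in operations research as vehicle routing with synchronized visits, or with job teaming [BR08, Dr12, CZG+13]. That literature mainly develops heuristics and exact methods. When all $q_v=1$, constant factors are known for the makespan [FHK78] and for the latency of the sites [PS15].

For general demands, the standard approach is to round each $q_v$ to a power of two and compute one tour for each crew size. This is essentially the tree heuristic of Goemans and Bertsimas [GB93], and it gives a factor of $O(\log B)$. We know of no earlier sublogarithmic guarantee. Section 2 shows that no schedule made of fixed crews can provide one.

### 1.2 Results

**Total cost:** We give an $O(1)$-approximation for the total time spent on travel and repair, with waiting not counted (Theorem 3). The problem contains metric TSP, so this is best possible up to the constant, unless P = NP.

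The proof shows that simultaneity costs only a constant factor in distance. Take any $B$ tours from the depot such that each site $v$ lies on $q_v$ of them. They may visit common sites in conflicting orders. We replace them by $B$ tours, longer in total by at most a constant factor, on which $q_v$ repairmen can meet at every site $v$.

**Makespan:** We give an $O((\log\log B)^5)$-approximation for the time needed to repair all the sites (Theorem 8). Here waiting does count, and further ideas are needed.

**Tree networks:** We obtain the same factor for the minimum weighted latency problem of [GMNS99] with travel times, when the power network is a tree (Theorem 13).

The unsynchronized tours come from results of Jain [Ja01] and of Bang-Jensen, Frank and Jackson [BFJ95]. We also use the selection of doubling balls, as in Tolsa's work on non-doubling measures [To01], and region growing [LR99, GVY96]. The reduction from latency to makespan follows the usual doubling method [BCC+94, CS11]. The main new step is the procedure of Section 3.2, which decides where repairmen should fan out along the tours under a common clock.

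Section 2 states the problems and sets up the lower bound. Sections 3, 4 and 5 treat the three objectives. Section 6 lists open problems.

## 2 Problem statement

Let $o$ be the depot and $F$ a set of $n$ sites. Site $v$ has a demand $q_v\in\{1,\dots,B\}$ and a repair time $p_v\ge0$. Travel times are symmetric and satisfy the triangle inequality. In a schedule, the repairmen leave $o$ and return to it, and at each site $v$ some $q_v$ of them work during a common interval of length $p_v$. Waiting is allowed.

**The minimum cost problem:** Minimize the sum, over the repairmen, of travel time and repair time.

**The minimum makespan problem:** Minimize the time at which the last repairman returns.

**The minimum weighted latency problem in tree networks:** The sites are the failed vertices of a tree rooted at a generator. Customer $c$ has a weight $\mathrm{wt}(c)>0$, and $F_c$ is the set of sites on its path to the generator. Its latency is the time at which all of $F_c$ is repaired. Minimize the weighted sum of the latencies. With zero travel times and unit repair times, this is the problem of [GMNS99] on trees.

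Logarithms are base two, and $\log\log B$ is understood to be at least 1.

**Removing the repair times.** Put $p_o=0$. For $u\ne v$, let $d(u,v)$ be the travel time plus $(p_u+p_v)/2$. Then $d$ satisfies the triangle inequality. If $t_v$ is the midpoint of the repair of $v$, a repairman can serve $v$ right after $u$ exactly when $t_v-t_u\ge d(u,v)$. The cost of a route is its $d$-length. So from now on, serving $v$ means having $q_v$ repairmen at $v$ at one instant.

**Lower bounds.** Let $D^*=\max_v d(o,v)$. Let $L^*$ be the optimum of the following program on the complete graph on $F\cup\{o\}$:

$$\min\sum_e d_ex_e\quad\text{subject to}\quad x(\delta(S))\ge 2q_v\ \ (v\in S\subseteq F),\qquad x\ge0.$$

The routes of any schedule give a feasible solution. Hence its cost is at least $L^*$, and its makespan is at least $\max\{L^*/B,\,2D^*\}$. Also $L^*\ge 2D^*$. We assume $D^*>0$.

**Why crews must split.** Start with an edge of length 1 at $o$. In each of $h$ rounds, replace every edge by two parallel paths, each with two edges of half its length. Let $B=2^h$, and give demand $B/2^j$ to the $2\cdot4^{j-1}$ vertices created in round $j$. If the repairmen split evenly at each fork, they serve all sites with cost $2B$ and makespan 2.

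Suppose instead that each crew stays together between visits to the depot, and each site is served by one crew. Give a site of round $j$ the value $B/4^j$, for a total of $hB/2$. A crew of size $m$ on a trip of length $\ell$ serves at most $2^j\ell$ sites of round $j$, and only if $B/2^j\le m$. It therefore collects value at most $2m\ell$. So the cost is at least $hB/4$, and the makespan is at least $h/4$.

**Unsynchronized tours.** We use two known results.

- Given edge costs and pairwise edge-connectivity requirements in a multigraph, one can find in polynomial time a feasible subgraph of cost at most twice the optimum of the cut relaxation [Ja01].
- Suppose every vertex other than $o$ in a digraph has in-degree at least its out-degree. One can find in polynomial time $B$ arc-disjoint out-trees rooted at $o$ such that each $v$ lies in at least $\min\{B,\lambda(o,v)\}$ of them. Here $\lambda(o,v)$ is the maximum number of arc-disjoint paths from $o$ to $v$ ([BFJ95], and [PS15, Theorem 3.1]).

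**Lemma 1** *One can find at most $B$ tours through $o$, of total length at most $4L^*$, such that each site $v$ lies on at least $q_v$ of them.*

**Proof:** Apply the first result with $B$ copies of each edge and requirement $q_v$ between $o$ and $v$. Half of an optimal $x$, truncated at $B$, is feasible, so the output costs at most $L^*$. Replace each edge by two opposite arcs and apply the second result. Double and shortcut each tree. □

We next make the distances small integers. Let $\eta=D^*/(nB)$, and replace $d(u,v)$ by $\lfloor d(u,v)/\eta\rfloor+1$ for $u\ne v$. This is a metric, and after multiplication by $\eta$ it dominates the old distances. In the new metric, let $L$ be the total length of the tours and let $D=\max_v d(o,v)$. Each tour has at most $n+1$ hops, so

$$\eta L=O(L^*),\qquad \eta D=O(D^*),\qquad \sum_v q_v\le L.$$

It therefore suffices to prove bounds in terms of $L$ and $D$.

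Join every two points $u,v$ of $F\cup\{o\}$ by a path of $d(u,v)$ unit edges, and call the resulting space $X$. Every point of $X$ is within $2D$ of $o$. We describe motions of the repairmen in $X$ at speed at most 1. Shortcutting turns such a motion into a schedule. We write $\mathrm{Ball}(x,r)$ for a closed ball.

The following standard fact is used several times.

**Lemma 2** *Let some walks start at a common point $z$ and have total length $H$. Suppose that each of the balls $\mathrm{Ball}(x_i,r_i)$ is met by at least $t>0$ of the walks. Then one can find a closed walk through $z$ and all the $x_i$ of length $O(H/t+\sum_i r_i)$.*

**Proof:** Round $t$ up to an integer. For each $i$, add a detour through $x_i$ to $t$ of the walks that meet its ball. Shortcut the walks to the points $z,x_i$, and give each hop weight $1/t$. The weighted length is at most $H'=H/t+2\sum r_i$, and every cut of the point set has weight at least 1.

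Let $k(\theta)$ be the number of components obtained by joining points at distance less than $\theta$. If $k(\theta)\ge2$, the hops of length at least $\theta$ have weight at least $k(\theta)/2$. So a minimum spanning tree has length $\int_0^\infty(k(\theta)-1)\,d\theta\le2H'$. Double it. □

## 3 The minimum cost problem

**Theorem 3** *A schedule of cost $O(L^*)$ can be found in time polynomial in the input size and $B$.*

The proof has three parts.

1. We show how repairmen can leave a site along its tours under a common clock. We call this a sweep.
2. We choose sweeps of total length $O(L)$. Each site will be close to the depot or an earlier site, or else to a constant fraction of its demand within a single sweep.
3. We raise that fraction to the full demand without adding repairmen.

### 3.1 Sweeps

A tour may stay inside a small ball for a long time. We first add shortcuts to it. A *skeleton* of a tour is a connected graph whose nodes are placed at vertices of $X$, with adjacent nodes at distance at most 1. It contains the tour as a path starting at $o$, with a separate node for each step. The distance $d$ between nodes always means the distance in $X$.

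**Lemma 4** *A tour of length $m$ has a skeleton with at most $3m$ edges and the following property. For each node $x$ of the tour and each power of two $\rho$ with $1\le\rho\le d(x,o)$, some walk of at most $16\rho$ edges in the skeleton leads from $x$ to a node $y$ with $d(x,y)\ge\rho$.*

**Proof:** We maintain a path from $o$, initially the tour. For $\rho=1,2,4,\dots$ up to $D$, cut the current path into blocks. Each block ends at its first node at distance $2\rho$ from its start. What remains after the last block is the tail. The first node of the path and the ends of the blocks are the *cut nodes*.

Call a block long if it has more than $4\rho$ edges. In each long block and in the tail, join every $4\rho$-th node to the start of that block or tail by a new path of $2\rho$ edges. Also join the two ends of each long block by a new path of $2\rho$ edges. To obtain the next current path, substitute these last paths for the long blocks and drop the tail. All edges stay in the skeleton.

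A long block or tail with $k$ edges causes at most $k$ new edges, and shortens the current path by at least $k/2$. So at most $2m$ edges are ever added.

In round $\rho$, each node of the current path is within $6\rho$ edges of a cut node, and the cut nodes lie on the next path. Hence $x$ is within $6(1+2+\dots+\rho)<12\rho$ edges of a cut node $a$ of round $\rho$. If this round has no block, then $a$ is at $o$, and we take $y=a$. Otherwise another cut node $a'$ is within $4\rho$ edges of $a$ and has $d(a,a')=2\rho$. One of $a,a'$ serves as $y$. □

Fix a separate skeleton for each tour of positive length. Together they have at most $4L$ nodes.

**Lemma 5** *Let $w$ be a site on a tour, and let $\rho$ be a power of two with $1\le\rho\le d(w,o)$. There is a motion $\ell:[0,32\rho]\to X$ along the skeleton of the tour, starting at $w$, and a set of at least $\rho/2$ skeleton nodes, called its marks. The marks have distinct distances from $w$, all at most $\rho$. The motion is at mark $y$ at time $32\,d(w,y)$.*

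**Proof:** Take the walk of Lemma 4. For $t=0,\dots,\rho$, let $a(t)$ be the first step at which it is at distance $t$ from $w$, and put $f(t)=a(t)-32t$. Then $f(0)=0$ and $f(\rho)\le-16\rho$, and $f$ drops by less than 32 at each step. So $f$ attains a new minimum at least $\rho/2$ times. Mark the corresponding nodes.

If $t'$ is such a value and $t<t'$, then $a(t')-a(t)\le32(t'-t)$. Thus the motion can follow the walk, reach each mark in time, and wait there until the required moment. □

We call such a motion a *line*. Outside $[0,32\rho]$ it stands still. The *sweep* of $w$ with radius $\rho$ consists of $q_w$ lines, taken from $q_w$ different tours through $w$. Its *clock* is

$$\tau_w(x)=32\min\{d(w,x),\rho\}.$$

Every line of the sweep is at its mark $y$ at time $\tau_w(y)$, and $|\tau_w(x)-\tau_w(y)|\le32\,d(x,y)$ for all $x,y$.

### 3.2 Choosing the sweeps

Process the sites in order of nonincreasing demand. At any moment, each skeleton node is either free or *held* by one line. Initially all are free. When we process $u$, a power of two $\rho\ge1$ is *poor* if

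- $\mathrm{Ball}(u,6\rho)$ contains neither the depot nor an earlier site, and
- fewer than $q_u/20$ lines hold nodes in $\mathrm{Ball}(u,2\rho)$.

If no radius is poor, set $\rho_u=1/2$ and do nothing else. Otherwise let $\rho_u$ be the largest poor radius. Free all nodes in $\mathrm{Ball}(u,2\rho_u)$, create the sweep of $u$ with radius $\rho_u$, and let each of its lines hold its marks.

In Section 4 we will also free some nodes between iterations. Let $\Phi$ be the number of these extra freeings. In this section $\Phi=0$.

**Lemma 6** *We have $\sum_u q_u\rho_u\le17L+4\Phi$. Moreover, at the start of the iteration of each site $u$, one of the following holds.*

*Case 1: Some $w$, the depot or an earlier site, has $d(u,w)\le12\rho_u$.*

*Case 2: The sweep of some earlier site $w$ has at least $q_u/20$ lines $\ell$ such that $\ell$ holds a mark $y$ and*

$$|\tau_w(y)-\tau_w(u)|\le128\rho_u,\qquad d\big(\ell(\tau_w(u)),u\big)\le132\rho_u.\tag{1}$$

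**Proof:** Suppose $u$ creates a sweep. The marks of a line have distinct integer distances from its start, so each line has at most $4\rho_u+1\le5\rho_u$ marks in $\mathrm{Ball}(u,2\rho_u)$. Thus at most $q_u\rho_u/4$ nodes are freed, while at least $q_u\rho_u/2$ become held. The net gains sum to at most $4L+\Phi$. The sites without a sweep contribute at most $L/2$ to $\sum q_u\rho_u$. This proves the inequality.

The radius $2\rho_u$ is not poor. If Case 1 fails, at least $q_u/20$ lines hold nodes in $\mathrm{Ball}(u,4\rho_u)$. We claim that they all belong to one sweep.

Suppose that $y$ and $y'$ in this ball are held by the sweeps of $w$ and $w'$, with $w'$ later than $w$. Since $y$ was not freed by $w'$, we have $d(y,w')>2\rho_{w'}$. On the other hand, $d(y',w')\le\rho_{w'}$. So $\rho_{w'}<d(y,y')\le8\rho_u$, and $d(u,w')<12\rho_u$. This is Case 1, a contradiction.

Finally, (1) follows from $d(y,u)\le4\rho_u$ and $\ell(\tau_w(y))=y$. □

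Choose such a $w$ for each $u$, and call it the *parent* of $u$. We call $u$ a *near child* in Case 1 and a *sweep child* otherwise.

### 3.3 Serving the children of a sweep

Twenty repairmen on each line would suffice for all the sweep children of $w$. However, only $q_w$ repairmen are gathered at $w$, and a factor of 20 would compound over the generations. We avoid this by reusing the same repairmen in different parts of the sweep.

**Lemma 7** *Starting and ending at $w$, a group of $q_w$ repairmen can serve all sweep children $u$ of $w$ at cost $O(q_w\rho_w+\sum_u q_u\rho_u)$.*

**Proof:** Write $q=q_w$, $\tau=\tau_w$ and $r_u=132\rho_u$. Let $N(x,r)$ be the number of lines of the sweep that are within distance $r$ of $x$ at time $\tau(x)$. Every sweep child has $q_u\le q$ and $N(u,r_u)\ge q_u/20$.

A *request* $(x,m,r)$ asks for $m\le q$ repairmen at $x$. Two kinds of requests are simple.

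- It is *direct* if $N(x,r)\ge m$. Send one repairman along each line. At time $\tau(x)$, stop the clock while $m$ of them go to $x$ and return. All direct requests together cost $O(q\rho_w+\sum mr)$.
- It is *large* if $m\ge q/20$ and $N(x,r)\ge q/400$. Send all $q$ repairmen along the closed walk that Lemma 2 gives for these requests and the lines. Again the cost is $O(q\rho_w+\sum mr)$.

Let $\lambda=133$. If $N(u,\lambda r_u)\ge q_u$ or $q_u>q/20$, then $u$ is served by a direct or a large request. For every other child $u$, the radius $r=r_u$ satisfies

$$N(u,\lambda r)\le20N(u,r)\quad\text{and}\quad N(u,\lambda r)\le q/20.\tag{2}$$

Let $R_u$ be the largest radius of the form $\lambda^jr_u$ that satisfies (2). Scan these children by nonincreasing $R_u$. Select $u$ if $\mathrm{Ball}(u,2R_u)$ is disjoint from the balls already selected. Each of these children $u$ can then be assigned to a selected $x$ with $R_u\le R_x$ and $d(u,x)\le4R_x$.

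If $u$ is assigned to $x$, then $|\tau(u)-\tau(x)|\le128R_x$. So every line counted in $N(u,r_u)$ is counted in $N(x,\lambda R_x)$. Put $m_x=20N(x,\lambda R_x)\le q$.

Suppose $m_x$ repairmen are at $x$. Place 20 of them on each line counted in $N(x,\lambda R_x)$, and run the clock from $\tau(x)-128R_x$ to $\tau(x)+128R_x$. Serve each child assigned to $x$ as a direct request would be served, and then return to $x$. This costs $O(m_xR_x+\sum q_ur_u)$, where the sum is over the assigned children.

We have $d(w,x)>2R_x$, since otherwise all $q$ lines would be counted in $N(x,\lambda R_x)$. Hence each line counted in $N(x,R_x)$ travels at least $R_x$ inside $\mathrm{Ball}(x,2R_x)$. These balls are disjoint, so

$$\sum_x m_xR_x\le400\sum_xN(x,R_x)R_x=O(q\rho_w).$$

It remains to bring $m_x$ repairmen to $x$. The radius $\lambda R_x$ violates (2). So either $N(x,\lambda^2R_x)>m_x$, or $q/20<N(x,\lambda^2R_x)\le m_x$. The request $(x,m_x,\lambda^2R_x)$ is direct in the first case and large in the second. □

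**Proof of Theorem 3:** We serve the descendants of $w$ with $q_w$ repairmen who start and end at $w$, taking $q_o=B$. A near child $u$ is served by a round trip of cost $O(q_u\rho_u)$. The sweep children are served by Lemma 7. When $q_u$ repairmen gather to serve a child $u$, they serve its descendants recursively while the others wait. The total cost is $O(\sum_uq_u\rho_u)=O(L)$. All the objects used have size polynomial in $n$ and $B$. □

## 4 The minimum makespan problem

**Theorem 8** *A schedule of makespan $O\big((\log\log B)^5\,(L^*/B+D^*)\big)$ can be found in time polynomial in the input size and $B$.*

The schedule of Section 3 may keep most repairmen waiting. We now reorganize the work into tasks that need far fewer repairmen than there are tours nearby. Fixed crews can reach such tasks cheaply. We first book the sites onto the lines of the sweeps, and then cut the sweeps into such tasks.

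Call $B$, and each power of two between 1 and $B$, a *size*. Round every demand up to a size. Take each tour twice, with separate skeletons, and let $L$ denote the doubled length. Each $v$ still lies on $q_v$ tours. Set

$$g=\max\{10,\lceil\log(\log B+2)\rceil\},\qquad b=2^g,\qquad \varepsilon=\frac1{400g},\qquad \kappa=20(g+5).$$

There are at most $b$ sizes, and $2\kappa\le b$.

Split the sizes into $3g+1$ families, so that distinct sizes in a family differ by a factor of at least $b^3$. We serve the families one after another. From now on we consider only the sites of one family, and we show how to serve them in time $O(g^4(L/B+D))$.

### 4.1 Easy tasks

A *task* of size $m$ and duration $p$ at a point $x$ is a plan by which $m$ repairmen start at $x$, serve some sites, and are back at $x$ within time $p$. Its *area* is $mp$. We are free to increase its duration. The task is *easy* if $\mathrm{Ball}(x,p)$ contains the depot or meets at least $bm$ skeletons.

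**Lemma 9** *Consider easy tasks of total area $A$. Let $P\ge D$, and suppose that in each task the crew is never apart for more than $P$ consecutive time units. Then all the tasks can be performed in time $O((A+L)/B+P)$.*

**Proof:** Fix a size $m$. Apply Lemma 2 with $t=bm$ to traversals of the skeletons, together with $bm$ walks of length zero at $o$. We get a closed walk from $o$ through all tasks of size $m$, of length $O(L/(bm)+\sum p)$. Inserting the tasks gives a program for one crew of size $m$, of some duration $T_m$. There are at most $b$ sizes, so $\sum_m mT_m=O(L+A)$.

Cut each program, at moments when the crew is together, into at most $T_m/P+1$ segments of duration at most $2P$. With trips from and to the depot, each segment takes time $O(P)$. The sizes of all the segments sum to $O((L+A)/P+B)$. Pack them greedily into rounds of total size at most $B$, so that any two consecutive rounds have total size more than $B$. Run the rounds in sequence. □

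### 4.2 Booking the sites

Run the procedure of Section 3.2. Each time it has processed all the sites of one demand $q$, perform the following three steps before continuing.

**Forming walks.** Call a site $u$ of demand $q$ a *top* if its parent is the depot or has larger demand. Let $T_u$ consist of $u$ and its descendants of demand $q$, and put

$$r_u=132\sum_{v\in T_u}\rho_v.$$

There is a closed walk through $T_u$ of length $O(r_u)$. Indeed, a near child $v$ is within $12\rho_v$ of its parent. By Lemma 2, a site $v\in T_u$ and its sweep children $v'$ of demand $q$ lie on a closed walk of length $O(\rho_v+\sum\rho_{v'})$.

If the top $u$ is a near child, this walk is an easy task of size $q$ and duration $O(r_u)$, because its parent is the depot or lies on at least $bq$ skeletons. Otherwise $u$ is a sweep child of some $w$ with $q_w\ge b^3q$. Put $t_u=\tau_w(u)$ and $k=\lceil q/20\rceil$. Choose a set $\Lambda_u$ of $k$ lines as in Case 2 of Lemma 6. At time $t_u$, they are all within distance $r_u$ of $u$.

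**Merging walks.** This step is done separately for each parent $w$. A *cluster* $C$ is a set of its tops of demand $q$. It has a radius $r(C)=\sum_{u\in C}r_u$, a set of lines $\Lambda(C)=\bigcup_{u\in C}\Lambda_u$, and a closed interval $J(C)$ of length $\varepsilon r(C)$ that contains $t_u$ for every $u\in C$. Its *level* is $\lfloor\log(|\Lambda(C)|/k)\rfloor$. One of its tops is chosen as its *base*.

Start with singletons. As long as possible, merge two clusters that have the same level, have fewer than $bq$ lines each, share a line, and have intersecting intervals. The new interval is chosen to contain both old ones. A merge raises the level by at most one. Clusters with fewer than $bq$ lines have level at most $g+4$.

The *anchors* of $C$ are its tops $u$ and the points $\ell(t_u)$ for $\ell\in\Lambda_u$. Let $\Delta(C)$ be the diameter of the set of anchors.

**Lemma 10** *Every cluster has $\Delta(C)\le3r(C)$. The sites of $\bigcup_{u\in C}T_u$ lie on a closed walk of length $O(g\,r(C))$.*

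**Proof:** Call a cluster an *atom* if it is a singleton or was formed by a merge that raised the level. A cluster $C$ of level $i$ is a disjoint union of atoms $A$ of level $i$. Each of them has more than half of the lines of $C$, so any two share a line. Two anchors of $C$ on the same line are within $\varepsilon r(C)$ of each other. Hence

$$\Delta(C)\le\sum_A\Delta(A)+\varepsilon r(C).$$

Similarly, an atom $A$ formed from $C$ and $C'$ has $\Delta(A)\le\Delta(C)+\Delta(C')+\varepsilon r(A)$. A singleton has diameter at most $2r_u$. By induction, a cluster of level $i$ has $\Delta(C)\le(2+(2i+1)\varepsilon)\,r(C)$. Since $i\le g+5$, this is at most $3r(C)$.

For each line of $C$, take a walk that goes from the base to an anchor on that line, and then covers the part of the line traversed during $J(C)$. There are fewer than $2^{i+1}k$ such walks, each of length $O(r(C))$. At least $2^ik$ of them pass within $3r(A)$ of the base of each atom $A$. By Lemma 2, the bases of the atoms can be joined by a closed walk of length $O(r(C))$.

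The two clusters that form an atom $A$ can be joined at cost $O(r(A))$. So each level adds $O(r(C))$ to the walk, and there are $O(g)$ levels. □

**Reserving lines.** Let $C$ be a final cluster, with base $u$ and radius $r$. Suppose that $|\Lambda(C)|\ge bq$, or that a site of larger demand lies within $6r/\varepsilon$ of $u$. Then its walk is an easy task at $u$, of size $q$ and duration $O(gr)$.

Otherwise we say that $C$ is *booked*. It reserves the lines of $\Lambda_u$ during $J(C)$. We then free every mark $y$ held by one of these lines for which $\tau_w(y)$ is within $\varepsilon r$ of $J(C)$. This completes the three steps.

**Lemma 11** *At the end, $\sum_uq_u\rho_u=O(L)$. If two booked clusters reserve the same line at the same time, then they have the same demand and different levels.*

**Proof:** Let $Z=\sum_uq_u\rho_u$. A booked cluster frees at most $q(3\varepsilon r+1)$ nodes. Therefore $\Phi\le396\varepsilon Z+L\le Z/10+L$, and Lemma 6 gives $Z\le35L$.

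Two conflicting clusters of equal demand and level would have been merged. Suppose now that $C$ and $C'$ conflict on a line $\ell$, and that $C'$ has larger demand. Denote their bases by $u,u'$ and their radii by $r,r'$.

The site $u$ was processed after $C'$ was booked. At that time $\ell$ held a mark $y$ with $|\tau_w(y)-t_u|\le r$. Since the two intervals intersect, $\tau_w(y)$ is within $2r$ of $J(C')$. Since $y$ had not been freed, $\varepsilon r'<2r$. Following $\ell$ from time $t_u$ to time $t_{u'}$ gives

$$d(u,u')\le r+\varepsilon(r+r')+r'\le6r/\varepsilon.$$

So $C$ would not have been booked. □

In particular, the sum of $qr$ over all clusters and all tops that are near children is $O(L)$. The easy tasks produced so far have total area $O(gL)$.

The clusters booked on a sweep can be served without stopping its clock. Put $\kappa$ repairmen on each line, 20 for each of the levels $0,\dots,g+4$. Slow the lines down by a factor $\sigma=\Theta(g^2)$.

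At the start of $J(C)$, the repairmen of the level of $C$ leave the lines of $\Lambda_u$. There are $20k\ge q$ of them, all within $2r$ of $u$. They gather at $u$, perform the walk of $C$, and rejoin their lines at the end of $J(C)$. This takes time $O(gr)$, and time $\sigma\varepsilon r$ is available. By Lemma 11, no repairman is needed by two clusters at once. We call this a *slow run*. To serve only some of the clusters, it suffices to run their lines over a period containing their intervals.

### 4.3 Cutting the sweeps

**Lemma 12** *The clusters booked on the sweep of $w$ can be served by easy tasks of total area*

$$O\Big(g^4q_w\rho_w+g\sum_Cq(C)\,r(C)\Big),$$

*where $q(C)$ is the demand of the sites of $C$. In these tasks a crew is never apart for more than $O(g^2D)$ consecutive time units.*

**Proof:** Give $X\times\mathbb R$ the metric $\max\{d(x,x'),|t-t'|\}$. View each line as the curve $(\ell(t),t)$ for $0\le t\le32\rho_w$. All these curves start at $(w,0)$ and have unit speed. The *volume* of a set is the total time that the curves spend in it, so the whole space has volume $32q_w\rho_w$. Let $M(z,R)$ be the number of curves meeting $\mathrm{Ball}(z,R)$.

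*Choosing radii.* Let $\gamma=8g+16$. Represent a booked cluster $C$, with base $u$, demand $q$ and radius $r$, by the point $z_C=(u,t_u)$. Its reserved lines meet $\mathrm{Ball}(z_C,r)$.

If $M(z_C,5\gamma r)\ge bq$, then the walk of $C$ is an easy task of duration $O(gr)$, since distinct lines of a sweep lie in distinct skeletons. We remove such clusters. For any other cluster, $M(z_C,\gamma r)\ge q/20$ and $q_w\ge b^3q$ imply that $R=\gamma r$ satisfies

$$M(z_C,5R)\le b^2M(z_C,R)\quad\text{and}\quad M(z_C,5R)\le q_w/b^2.\tag{3}$$

Let $R_C$ be the largest radius of the form $5^j\gamma r$ that satisfies (3). The ball of radius $5R_C$ around $z_C$ misses $(w,0)$, so $R_C=O(D)$.

*Growing regions.* We partition the remaining clusters into *pieces*. Start with $U=\emptyset$. Take a remaining cluster with the largest $R_C$, and put $z=z_C$, $R=R_C$ and $\delta=R/\gamma$. Define

$$f(s)=R\cdot M(z,R)+\mathrm{vol}\big(\mathrm{Ball}(z,s)\setminus U\big).$$

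Each curve spends time at most $10R$ in $\mathrm{Ball}(z,5R)$. So (3) gives $f(5R)\le11b^2f(4R)$. The interval $[4R,5R]$ consists of $2g+4$ steps of length $4\delta$. Hence some $s\in[4R,5R-4\delta]$ has $f(s+4\delta)\le2f(s)$.

The new piece consists of all remaining clusters whose points lie in $\mathrm{Ball}(z,s+2\delta)$. Let $\nu$ be the number of lines that they reserve. Every $C$ in the piece has $r(C)\le\delta$. So each of its reserved lines meets $\mathrm{Ball}(z_C,\delta)$. It starts outside $\mathrm{Ball}(z,5R)$, and therefore spends time at least $\delta$ in $\mathrm{Ball}(z_C,2\delta)$.

This last ball lies in $\mathrm{Ball}(z,s+4\delta)$. It misses $U$, because $C$ was not taken earlier and the earlier values of $\delta$ were no smaller. Thus $\nu\delta\le2f(s)$. Now add $\mathrm{Ball}(z,s)$ to $U$, and repeat.

The volume terms in the values $f(s)$ count disjoint sets. The balls $\mathrm{Ball}(z,2R)$ of different pieces are also disjoint, and each has volume at least $R\cdot M(z,R)$. Summing over the pieces,

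$$\sum\nu R\le2\gamma\sum f(s)=O(g\,q_w\rho_w).$$

*Making tasks.* Consider a piece with $z=(u,t)$. Let $m$ be the least power of two that is at least $\kappa\nu$. Since $\nu\le M(z,5R)$, we have

$$m\le b\nu\le b\,M(z,5R)\le q_w/b.$$

The intervals of the clusters of the piece lie in $[t-5R,t+5R]$. Throughout this period, its $\nu$ lines are within $15R$ of $u$. A slow run over the period therefore gives a task at $u$ of size $m$ and duration $O(\sigma R)=O(g^2D)$. We take the duration to be at least $25R$. The total area of these tasks is $O(\kappa\sigma\sum\nu R)=O(g^4q_w\rho_w)$.

It remains to make the tasks easy. There are two cases.

**Case 1:** $m\le q_w/b^3$. The radius $5R$ violates (3). So $M(z,25R)$ exceeds $b^2M(z,5R)$ or $q_w/b^2$. Both numbers are at least $bm$, and the task is easy.

**Case 2:** $q_w/b^3<m\le q_w/b$. There are $O(g)$ such sizes. Fix one of them. For each piece of this size, $\mathrm{Ball}(u,5R)$ is met by at least $m/(2\kappa)$ lines. By Lemma 2, a closed walk from $w$ of length $O(\kappa q_w\rho_w/m+\sum R)$ visits all these pieces.

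This walk, with the pieces inserted, is a single task of size $m$ at $w$. It is easy because $w$ lies on $q_w\ge bm$ skeletons. Over all the sizes, the added area is $O(g^2q_w\rho_w+\sum mR)$, which is within the bound. □

**Proof of Theorem 8:** By Lemmas 11 and 12, all the sites of a family are served by easy tasks of total area $O(g^4L)$. Lemma 9 with $P=O(g^2D)$ performs them in time $O(g^4L/B+g^2D)$. There are $O(g)$ families, and $g=O(\log\log B)$. Each step of the construction takes polynomial time. □

## 5 Tree networks

**Theorem 13** *The minimum weighted latency problem in tree networks, with metric travel times and one depot, has an $O((\log\log B)^5)$-approximation that runs in time polynomial in the input size and $B$.*

**Proof:** Repair at time zero every site with $d(o,v)=0$, and discard the customers that are then connected. Scale the original distances so that $d(o,v)\ge1$ for all remaining sites. Then $\sum_c\mathrm{wt}(c)\le\mathrm{OPT}$.

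For $j=0,1,2,\dots$, let $U_j$ be the minimum of $\sum_c\mathrm{wt}(c)(1-z_c)$ subject to

$$\begin{aligned}
x(\delta(S))&\ge2q_vz_c&&\text{for } S\subseteq F,\ v\in S\cap F_c,\\
\textstyle\sum_ed_ex_e&\le2B\cdot2^j,\\
z_c&=0&&\text{if some } v\in F_c \text{ has } d(o,v)>2^j,\\
x\ge0,&\quad 0\le z\le1.
\end{aligned}$$

The constraints can be separated by minimum cut computations. Let $(x^j,z^j)$ be an optimal solution.

Take any schedule. Cut each route after its last repair completed by time $2^j$, and close it at the depot. This gives a feasible solution with $z_c=1$ for the customers connected by that time. Consequently $\sum_j2^jU_j\le2\,\mathrm{OPT}$. Serving the sites one at a time shows that $U_j=0$ once $2^j\ge2nD^*$, and we stop there.

Let $F^j$ be the union of the sets $F_c$ with $z^j_c\ge1/2$. The vector $2x^j$ meets the cut constraints for the sites of $F^j$. The proof of Lemma 1, with the other sites allowed as intermediate vertices and shortcut at the end, gives tours for $F^j$ of total length $O(B2^j)$. All sites of $F^j$ are within $2^j$ of the depot. So the construction of Section 4 serves $F^j$ in time $O(\alpha2^j)$, where $\alpha=(\log\log B)^5$.

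Run these schedules in order of $j$. Consider a customer $c$, and the first $j$ with $z^j_c\ge1/2$. Its latency is $O(\alpha2^j)$. If $j>0$, then $2^j\le4\cdot2^{j-1}(1-z_c^{j-1})$. The weighted latency is therefore

$$O(\alpha)\Big(\sum_c\mathrm{wt}(c)+\sum_j2^jU_j\Big)=O(\alpha)\,\mathrm{OPT}.\qquad\square$$

The proof does not use the form of the sets $F_c$. It applies whenever each customer waits for a prescribed set of repairs, for example in a general network with fixed supply paths.

## 6 Remarks and open problems

Our constants are large, and we have not tried to reduce them. The main open question is whether the makespan has a constant factor approximation. A bound of $O(L/B+D)$ in Section 4 would give one, and by Section 5 it would also give a constant factor for latency in tree networks.

Theorems 3 and 8 take the set of repairs as given, and Theorem 13 relies on each customer having one supply path. We have not treated general networks in which the supply paths must be chosen together with the routes. Our proofs also use the symmetry of the travel times and the fact that repairmen are interchangeable. Several depots and repairmen with different skills are natural next cases.
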